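# Parameter independence of norm convergence for angle-bounded common element problems, with applications to projection methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's Mann-type algorithm converges weakly to a common element of a fixed point set and finitely many zero point sets, whenever such an element exists and the parameters are admissible. We determine whether norm convergence from every starting point depends on the parameters. If the operators are angle-bounded, as subdifferentials are, it holds for all admissible parameters or for none, according to a geometric criterion that involves no algorithm. This fails without angle-boundedness: for pairs of inverse strongly monotone mappings on $\ell^2$, the possible sets of constant weights giving norm convergence from every starting point are exactly the $G_\delta$ subsets of $(0,1)$.

As an application, consider finitely many closed convex sets with a common point. Cyclic projections in any order, averaged projections with any positive weights, remotest-set projections and (almost surely) i.i.d. random projections with positive probabilities either all converge in norm from every starting point, or all fail to do so. The deterministic methods also have the same worst-case limiting distance from the intersection.

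**AMS Subject Classification:** 47H05; 47H09; 47J25; 90C25.

**Keywords:** norm convergence, angle-bounded operator, strictly pseudocontractive mapping, convex feasibility problem, projection methods

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $d(x,D)$ for the distance from $x$ to a set $D$, $P_D$ for the metric projection, $F(S)$ for the fixed point set of $S$, and $G(B)$ for the graph of $B$.

A mapping $A:C\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction*, where $\kappa\in[0,1)$, exactly when $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone. A monotone operator $B$ is *angle-bounded* [1] if there is $\sigma\ge0$ such that
$$\langle w_3-w_1,z_2-z_3\rangle\le\sigma\langle w_2-w_1,z_2-z_1\rangle,\quad\forall (z_i,w_i)\in G(B).$$
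Every 3-cyclically monotone operator has this property with $\sigma=1$. This includes subdifferentials of convex functions, normal cone operators and $I-P_D$ for closed convex $D$.

We study the algorithm
$$\begin{cases}x_0\in C,\\ u_n=\sum_{m=1}^K\gamma_{n,m}(I+r_{n,m}M_m)^{-1}(x_n-r_{n,m}A_mx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nu_n+(1-\beta_n)Su_n\big),\end{cases}\tag{1.1}$$
where $K\ge2$, $S:C\to C$ is a $\kappa$-strict pseudocontraction, $A_m:C\to H$ is $\mu_m$-inverse strongly monotone, and $M_m$ is maximal monotone with domain in $C$. The parameters are *$\varepsilon$-admissible* if $\beta_n>0$, $\sum_m\gamma_{n,m}=1$ and
$$\varepsilon\le r_{n,m}\le2\mu_m-\varepsilon,\quad\varepsilon\le\alpha_n\le1-\varepsilon,\quad\kappa\le\beta_n\le1-\varepsilon,\quad\gamma_{n,m}\ge\varepsilon\tag{1.2}$$
for all $n,m$. They are *admissible* if this holds for some $\varepsilon>0$.

In 2012, Zhang [2] proved the following.

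**Theorem 1.1.** *Suppose that $\mathcal F:=F(S)\cap\bigcap_{m}(A_m+M_m)^{-1}(0)\neq\emptyset$ and that the parameters are admissible. Then the sequence (1.1) converges weakly to $\lim_nP_{\mathcal F}x_n$.*

Weak convergence of such iterations need not be strong [3–5]. For projections, Hundal [6] obtained the first of the following examples, and Bauschke, Matoušková and Reich [7] obtained the second.

**Theorem 1.2.** *There are intersecting closed convex sets $C_1,C_2\subset\ell^2$ for which an orbit of $P_{C_1}P_{C_2}$ does not converge in norm. The same is true for $\frac12(P_{C_1}+P_{C_2})$.*

Recently, Bauschke and Tung [8,9] gave examples in which the Cesàro means also fail to converge in norm. In the other direction, norm convergence is known under sufficient conditions such as linearity, symmetry or bounded regularity [10–14].

This leaves a basic question. If an algorithm fails to converge in norm on a given problem, can other weights, other step sizes or another order of the operators succeed? The closest results that we know compare a discretization with the semigroup of the same operator. They are due to Passty [15] and Güler [5], and a general framework appears in [16]. Changing the weights in (1.1), however, changes the operator being discretized. Moreover, a cycle of projections is in general not a gradient step.

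In this article, we answer the question for norm convergence from every starting point.

- For angle-bounded operators, the choice of admissible parameters is irrelevant, and there is a necessary and sufficient condition on the problem alone (Theorem 2.2).
- For general inverse strongly monotone mappings, the successful weights can form any $G_\delta$ set (Theorem 2.3). For example, norm convergence may hold precisely for irrational weights.
- For consistent convex feasibility problems with finitely many sets, the cyclic, averaged, remotest-set and i.i.d. random projection methods succeed or fail together (Theorems 3.2 and 3.3).

The main tool compares two sequences with independent indices. Such comparisons are familiar from Kobayashi's estimate [17], which underlies [5]. Here the indices are matched by the values of a residual function instead of by elapsed time.

Two lemmas will be used. The function in the first is a section of the Fitzpatrick function [18] of the Yosida approximation.

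**Lemma 1.3.** *Let $B$ be monotone with $(0,0)\in G(B)$. Put*
$$\mathcal E(z,w)=\langle w,z\rangle+\|w\|^2,\qquad\phi_B(x)=\sup_{(z,w)\in G(B)}\{\langle w,x\rangle-\mathcal E(z,w)\}.$$
*Then $\phi_B$ is convex and $0\le\phi_B(x)\le\frac14\|x\|^2$. If $B$ is angle-bounded with constant $\sigma$, then*
$$\phi_B(x)\le\sigma\mathcal E(z,w)+\tfrac14\|x-z\|^2,\quad\forall x\in H,\ (z,w)\in G(B).$$

*Proof.* The function is a supremum of affine functions, one of which is zero. The first upper bound follows from $\langle w,z\rangle\ge0$ on $G(B)$. If $B$ is angle-bounded and $(z',w')\in G(B)$, then
$$\langle w',x\rangle-\mathcal E(z',w')=\langle w',z-z'\rangle+\langle w',x-z\rangle-\|w'\|^2\le\sigma\langle w,z\rangle+\tfrac14\|x-z\|^2.\qquad\square$$

The next lemma describes a path through an orthonormal sequence, of the kind used in [3,4,6].

**Lemma 1.4.** *Let $\{e_k\}_{k\ge1}$ be orthonormal. Order the points*
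$$p_{k,j}=\cos(j\pi2^{-k-1})\,e_k+\sin(j\pi2^{-k-1})\,e_{k+1},\quad k\ge1,\ 0\le j<2^k,$$
*lexicographically. Let $p'$ be the successor of $p_{k,j}$, and put $\delta_k=\|p_{k,j}-p'\|$ and $\nu_{k,j}=(p_{k,j}-p')/\delta_k$. Then $\delta_k$ is decreasing, $\delta_k\le\pi2^{-k-1}$, and $\langle\nu_{k,j},p_{k,j}\rangle=\delta_k/2$. Moreover, $\langle\nu_{k,j},p\rangle\le0$ for every point $p$ later than $p_{k,j}$.*

*Proof.* The points are unit vectors and $\delta_k=2\sin(\pi2^{-k-2})$, which gives the first assertions. A later point on the same arc is closer to $p'$ than to $p_{k,j}$. For points on later arcs only the $e_{k+1}$-coordinate matters. It is nonnegative, whereas $\langle\nu_{k,j},e_{k+1}\rangle<0$. □

We also use two standard facts [19] about a convex function $g\ge0$ on $H$ with 1-Lipschitz gradient: $\nabla g$ is 1-inverse strongly monotone, and $\|\nabla g\|^2\le2g$.

## 2 Main results

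Let $f:H\to[0,\infty)$ be convex with $f(0)=0$.

An *escape chain* for $f$ is a sequence $\{y_k\}$ with nonincreasing norms that does not converge in norm, and for which there are positive numbers $t_k\to0$ satisfying
$$f(y_k)\le t_k,\qquad\sum_ks_k<\infty,\quad\text{where }s_k=\sup\{\langle y_k-y_{k+1},x\rangle:f(x)\le t_k\}.$$
Note that $s_k\ge0$, and that the definition refers only to the sublevel sets of $f$.

A sequence $\{x_n\}$ is *adapted to $f$*, with constants $\theta\in(0,1]$ and $0<a\le b$, if
$$\|x_{n+1}-\theta y\|^2\le\|x_n-\theta y\|^2-af(x_n)+bf(y),\quad\forall y\in H,\ n\ge0.\tag{2.1}$$

**Theorem 2.1.** *Let $f:H\to[0,\infty)$ be convex with $f(0)=0$.*

(a) *An adapted sequence that does not converge in norm is an escape chain.*

(b) *Let $\{y_k\}$ be an escape chain, and fix $\theta,a,b$. There is $\delta>0$ such that, for all large $l$, no sequence adapted with these constants and satisfying $\|x_0-\theta y_l\|<\delta$ converges in norm.*

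(c) *Every adapted sequence satisfies $\|x_n-\frac1n\sum_{k=1}^nx_k\|\to0$.*

*Proof.* Let $\{x_n\}$ be adapted and put $D_n=\|x_n\|^2-\|x_{n+1}\|^2$. Taking $y=0$ in (2.1) gives $D_n\ge af(x_n)$. Hence the norms are nonincreasing, and both $\sum D_n$ and $\sum f(x_n)$ are finite. Expanding (2.1) also gives
$$2\theta\langle x_n-x_{n+1},y\rangle\le D_n+bf(y),\quad\forall y\in H.\tag{2.2}$$

(a) Take $t_n=f(x_n)+2^{-n}$. By (2.2), $2\theta s_n\le D_n+bt_n$, and the right side is summable.

(b) Put $\Lambda=b/a\ge1$ and $n_l=0$. For $k\ge l$, let $n_{k+1}$ be the least $n\ge n_k$ with $f(x_n)\le\Lambda t_k$. It exists because $f(x_n)\to0$.

For $n_k\le n<n_{k+1}$ we have $af(x_n)>bt_k\ge bf(y_k)$. Thus (2.1) yields
$$\|x_{n_{k+1}}-\theta y_k\|\le\|x_{n_k}-\theta y_k\|.$$
At $x=x_{n_{k+1}}$, convexity gives $f(x/\Lambda)\le t_k$. Since $\|y_{k+1}\|\le\|y_k\|$, it follows that
$$\|x-\theta y_{k+1}\|^2-\|x-\theta y_k\|^2\le2\theta\langle y_k-y_{k+1},x\rangle\le2\Lambda s_k.$$
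By induction,
$$\|x_{n_k}-\theta y_k\|^2\le\|x_0-\theta y_l\|^2+2\Lambda\sum_{i\ge l}s_i,\quad\forall k\ge l.\tag{2.3}$$

Let $\omega=\limsup_{k,k'\to\infty}\theta\|y_k-y_{k'}\|>0$ and $\delta=\omega/4$. Suppose that $2\Lambda\sum_{i\ge l}s_i<\delta^2$ and $\|x_0-\theta y_l\|<\delta$. Then
$$\limsup_{k,k'\to\infty}\|x_{n_k}-x_{n_{k'}}\|\ge\omega-2\sqrt2\,\delta>0.$$
Therefore the nondecreasing sequence $n_k$ tends to infinity, and $\{x_n\}$ is not Cauchy.

(c) For $k\le n$, summing (2.2) with $y=x_k$ gives
$$\|x_n-x_k\|^2\le2\langle x_k-x_n,x_k\rangle\le\theta^{-1}\Big(\sum_{i\ge k}D_i+nbf(x_k)\Big).$$
Hence, for $l<n$,
$$\frac1n\sum_{k=1}^n\|x_n-x_k\|^2\le\frac{4l\|x_0\|^2}n+\theta^{-1}\sum_{i>l}\big(D_i+bf(x_i)\big).$$
Let $n\to\infty$ and then $l\to\infty$, and use the convexity of the squared norm. □

We now return to (1.1), with $\mathcal F\ne\emptyset$. Translate so that $0\in\mathcal F$. Then replace $A_m$ by $A_m-A_m0$ and $M_m$ by $M_m+A_m0$. This replacement changes neither the iteration nor angle-boundedness. The graphs of $A_m$, $M_m$ and $I-S$ now contain $(0,0)$, and we define
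$$f=\phi_{I-S}+\sum_{m=1}^K(\phi_{A_m}+\phi_{M_m}).\tag{2.4}$$
This function does not depend on the parameters.

**Theorem 2.2.** *In (1.1), assume that $\mathcal F\ne\emptyset$ and that $I-S$ and all $A_m,M_m$ are angle-bounded. The following are equivalent.*

(i) *For all admissible parameters and all $x_0\in C$, the sequence converges in norm.*

(ii) *For one admissible choice of parameters, the sequence converges in norm for all $x_0\in C$.*

(iii) *The function (2.4) has no escape chain lying in $C$.*

*If these conditions fail, then for every $\varepsilon>0$ there is a nonempty relatively open set of starting points in $C$ from which no $\varepsilon$-admissible parameters give norm convergence, either of the iterates or of their Cesàro means.*

*Proof.* We show that all sequences generated with $\varepsilon$-admissible parameters are adapted to $f$ with the same constants. The symbol $\lesssim$ denotes inequality up to a factor depending only on $\varepsilon$, $K$, the $\mu_m$ and the angle bounds.

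Consider one step $x\mapsto x^+$ and omit the index $n$. Put
$$a_m=A_mx,\qquad z_m=(I+r_mM_m)^{-1}(x-r_ma_m),\qquad w_m=\frac{x-z_m}{r_m}-a_m\in M_mz_m,$$
$$u=\sum_m\gamma_mz_m,\qquad w=u-Su,\qquad v=u-(1-\beta)w.$$
Thus $x^+=\alpha x+(1-\alpha)v$. Since $\mu_m\|a_m\|^2\le\langle a_m,x\rangle$, we have
$$\begin{aligned}\|z_m\|^2&=\|x-r_ma_m\|^2-2r_m\langle w_m,z_m\rangle-r_m^2\|w_m\|^2\\&\le\|x\|^2-r_m\Big(2-\frac{r_m}{\mu_m}\Big)\langle a_m,x\rangle-2r_m\langle w_m,z_m\rangle-r_m^2\|w_m\|^2.\end{aligned}$$
Averaging and using (1.2), we obtain
$$E:=\sum_m\big(\mathcal E(x,a_m)+\mathcal E(z_m,w_m)\big)\lesssim\|x\|^2-\|u\|^2.$$
As $\beta\ge\kappa$,
$$\|u\|^2-\|v\|^2=2(1-\beta)\langle w,u\rangle-(1-\beta)^2\|w\|^2\ge0.\tag{2.5}$$
Furthermore,
$$D:=\|x\|^2-\|x^+\|^2=(1-\alpha)\big[(\|x\|^2-\|u\|^2)+(\|u\|^2-\|v\|^2)+\alpha\|x-v\|^2\big].$$
All three terms in the bracket are nonnegative, so each is $\lesssim D$. Hence $E\lesssim D$.

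From $x-z_m=r_m(a_m+w_m)$ we get $\|x-z_m\|^2\lesssim D$ and $\|x-u\|^2\lesssim D$. It follows that $\|w\|^2\lesssim\|u-v\|^2\lesssim D$, and then (2.5) gives $\mathcal E(u,w)\lesssim D$.

Apply Lemma 1.3 to the pairs $(x,a_m)$, $(z_m,w_m)$ and $(u,w)$. This gives $f(x)\lesssim D$. Also,
$$x-x^+=(1-\alpha)\Big[\sum_m\gamma_mr_m(a_m+w_m)+(1-\beta)w\Big],$$
with bounded nonnegative coefficients. The definition of $\phi_B$ therefore gives $\langle x-x^+,y\rangle\lesssim D+f(y)$ for every $y$.

Let $\Lambda_0\ge1$ be a common constant for these two estimates, and put $\theta=1/(4\Lambda_0)$. Then
$$\|x^+-\theta y\|^2-\|x-\theta y\|^2=2\theta\langle x-x^+,y\rangle-D\le\frac{f(y)-D}2\le\frac{f(y)}2-\frac{f(x)}{2\Lambda_0}.$$
This is (2.1).

Now (iii) implies (i) by Theorem 2.1(a), and (i) clearly implies (ii). If $\{y_k\}$ is an escape chain in $C$, then $\theta y_l\in C$ because $0\in C$. Theorem 2.1(b) and (c) give the last assertion, which shows that (ii) fails. □

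The next theorem shows exactly how far the independence of the weights can fail without angle-boundedness.

**Theorem 2.3.** *In (1.1), let $K=2$, let $H$ be separable and let $\mathcal F\neq\emptyset$. Fix $\alpha_n,\beta_n,r_{n,m}$ as in (1.2). Let $\mathcal G$ be the set of $\gamma\in(0,1)$ for which the constant weights $(\gamma,1-\gamma)$ give norm convergence from every $x_0\in C$.*

(a) *The set $\mathcal G$ is a $G_\delta$ set.*

(b) *Every $G_\delta$ subset of $(0,1)$ occurs as $\mathcal G$. One can take $C=H=\ell^2$, $S=I$, $M_1=M_2=0$, $r_{n,m}=1$ and $\alpha_n=\beta_n=\frac12$, with 1-inverse strongly monotone $A_1,A_2$ and $\mathcal F=\{0\}$.*

*Proof.* (a) Each step of (1.1) is nonexpansive, fixes $\mathcal F$, and depends continuously on $\gamma$. By Theorem 1.1 and Fejér monotonicity, norm convergence is equivalent to $\inf_nd(x_n,\mathcal F)=0$. This infimum is 1-Lipschitz in $x_0$. Hence, for a countable dense subset $C_0$ of $C$,
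$$\mathcal G=\bigcap_{x_0\in C_0}\bigcap_{j\ge1}\bigcup_n\{\gamma:d(x_n,\mathcal F)<1/j\},$$
and the sets in braces are open.

(b) A convex potential will drive an orbit along the path of Lemma 1.4. Each coordinate $e_k$ is coupled to damped oscillators, which absorb the motion only when $\gamma$ is near a prescribed set $I_k$.

*Step 1. The sets $I_k$.* Write the given set as $G=\bigcap_jU_j$, with $U_j\subset(0,1)$ open and decreasing. For $i,j\ge1$, consider the set
$$\{s\in[0,1]:2^{-i}\le d(s,\mathbb R\setminus U_j)\le2^{1-i}\}$$
together with the number $2^{-i-1}$. Enumerate these pairs as $(I_k,\eta_k)$, $k\ge1$. Empty sets are allowed, with $d(\gamma,\emptyset)=\infty$.

If $\gamma\in G$, then $\gamma\in I_k$ for infinitely many $k$. If $\gamma\notin G$, then $d(\gamma,I_k)\ge\eta_k$ for all large $k$. Indeed, $d(\gamma,I_k)<\eta_k$ forces $2^{-i-1}<d(\gamma,\mathbb R\setminus U_j)<2^{2-i}$, and for $\gamma\notin G$ this holds for only finitely many $(i,j)$.

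*Step 2. The operators.* With $\delta_k$ from Lemma 1.4, put
$$q_k=\delta_k^2/4<4^{-k},\qquad\rho_k=q_k^{2^k+1},\qquad w_k=\rho_k\eta_k^4/(9k).$$
Let $\Gamma_k$ be a maximal subset of $I_k$ with mutual distances at least $w_k$, so that $|\Gamma_k|\le2/w_k$. Choose $c_k\in(0,w_k^3]$ recursively, so small that the numbers
$$\ell_k=c_k^2/(kw_k^2)\quad\text{satisfy}\quad\ell_{k+1}\le\rho_k\ell_k.$$
Put $b_k=c_k^2/w_k$. Then $\sum\ell_k\le1$, $b_k\le w_k^5$ and $c_k^2|\Gamma_k|\le2b_k$.

Let $H$ be the real Hilbert sum of the finite-dimensional spaces $H_k=\mathbb Re_k\oplus\mathbb C^{\Gamma_k}$. For $\gamma\in[0,1]$, define a block diagonal linear operator $L_\gamma$ by
$$L_\gamma(u,\zeta)=\Big(b_ku+c_k\sum_{s\in\Gamma_k}\operatorname{Re}\zeta_s,\ (\lambda_s\zeta_s-c_ku)_{s\in\Gamma_k}\Big),\qquad\lambda_s=w_k^2+\mathrm iw_k(\gamma-s),$$
for $x=(u,\zeta)\in H_k$. Since $|\lambda_s|^2\le2w_k^2$, we have
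$$\langle L_\gamma x,x\rangle=b_ku^2+w_k^2\|\zeta\|^2,\qquad\|L_\gamma x\|^2\le6b_ku^2+8w_k^2\|\zeta\|^2\le8\langle L_\gamma x,x\rangle.\tag{2.6}$$

Next, writing $t_+=\max\{t,0\}$, define
$$g=\sum_kg_k,\qquad g_k(x)=\frac12\sum_{j<2^k}a_{k,j}\langle\nu_{k,j},x\rangle_+^2,\qquad a_{k,j}=\ell_kq_k^{j+1}.$$
As $\sum_ja_{k,j}\le\ell_k$, the function $g$ is convex with 1-Lipschitz gradient. After $a_{k,j}$, the coefficients decrease with ratios at most $q_k$, so their sum is at most $2q_ka_{k,j}$. Lemma 1.4 and the definition of $\rho_k$ give
$$g(p_{k,j})\le\tfrac12a_{k,j}\delta_k^2,\qquad\rho_k\ell_k\le a_{k,j}\delta_k^2.\tag{2.7}$$

The mapping $N_\gamma=\nabla g+L_\gamma$ is affine in $\gamma$. By (2.6), it is $\frac19$-inverse strongly monotone and vanishes only at $0$. Take $A_1=N_1/16$ and $A_2=N_0/16$. Then (1.1) becomes
$$x_{n+1}=x_n-\tau N_\gamma x_n,\qquad\tau=1/32.$$
We omit the subscript $\gamma$ from now on.

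*Step 3. Convergence for $\gamma\in G$.* In this step, $O(\cdot)$ hides constants depending only on $\|x_0\|$. From $\|x_{n+1}\|^2\le\|x_n\|^2-\tau\langle Nx_n,x_n\rangle$ we obtain
$$\sum_n\langle Lx_n,x_n\rangle=O(1),\qquad\sum_n\|x_{n+1}-x_n\|^2=O(1).\tag{2.8}$$
Fix $k$ with $\gamma\in I_k$, and choose $s\in\Gamma_k$ with $|\gamma-s|\le w_k$. Then $|\lambda_s|\le2w_k^2$. Let $u_n$ and $\zeta_n$ denote the $e_k$-coordinate and the $s$-coordinate of $x_n$ in $H_k$. By (2.6) and (2.8), $U^2:=\sum u_n^2$ is finite and $\sum|\zeta_n|^2=O(w_k^{-2})$.

The iteration gives
$$\tau c_ku_n=\zeta_{n+1}-\zeta_n+\tau\lambda_s\zeta_n.$$
Multiplying by $u_n$ and summing by parts, we find
$$\tau c_kU^2=-u_0\zeta_0+\sum_n(u_n-u_{n+1})\zeta_{n+1}+\tau\lambda_s\sum_nu_n\zeta_n=O(w_k^{-1}+w_kU).$$
Since $c_k\le w_k^3$, this implies $U^2=O(w_k^2/c_k^2)$, that is,
$$\ell_kU^2=O(1/k).\tag{2.9}$$

Let $Q_k$ be the orthogonal projection onto $\bigoplus_{i>k}H_i$, and put $\tilde g=\sum_{i\ge k}g_i$. Then $Q_k\nabla g=Q_k\nabla\tilde g$. By convexity,
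$$\langle\nabla\tilde g(x_n),Q_kx_n\rangle\ge\tilde g(x_n)-\tilde g(x_n-Q_kx_n)\ge\tfrac12\|\nabla\tilde g(x_n)\|^2-\tfrac12\ell_ku_n^2.$$
As $Q_k$ commutes with $L$, (2.6) yields
$$\|Q_kx_{n+1}\|^2\le\|Q_kx_n\|^2+\tau\ell_ku_n^2-(\tau-2\tau^2)\|\nabla\tilde g(x_n)\|^2-(\tfrac\tau4-2\tau^2)\|LQ_kx_n\|^2.$$
The last two terms may be dropped. By (2.9),
$$\sup_n\|Q_kx_n\|^2\le\|Q_kx_0\|^2+O(1/k).$$
This holds for infinitely many $k$, and $I-Q_k$ has finite rank. Hence $\{x_n\}$ is relatively compact. By Theorem 1.1, it converges in norm.

*Step 4. Divergence for $\gamma\notin G$.* Consider only $k$ so large that $d(\gamma,I_i)\ge\eta_i$ for all $i\ge k$. Then $|\lambda_s|\ge w_k\eta_k$ for $s\in\Gamma_k$. Put $\hat e_k=(1,(c_k/\lambda_s)_s)\in H_k$. We have $L\hat e_k=d_ke_k$, where
$$0<d_k=b_k+c_k^2\sum_s\frac{w_k^2}{|\lambda_s|^2}\le\frac{3b_k}{\eta_k^2}.$$
The choice of $w_k$ gives
$$d_k^2/b_k\le\rho_k\ell_k,\qquad\|\hat e_k-e_k\|^2\le2w_k^3/\eta_k^2\le w_k^2.\tag{2.10}$$

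Let $p=p_{k,j}$ and $\Delta=a_{k,j}\delta_k^2$. Let $\hat p$ be obtained from $p$ by replacing $e_k,e_{k+1}$ with $\hat e_k,\hat e_{k+1}$. By (2.7) and (2.10),
$$g(\hat p)=g(p)\le\Delta/2,\qquad d_i^2/b_i\le\Delta\quad(i=k,k+1).$$
For $x\in H$ put $z=x-\hat p$. Young's inequality and (2.6) give
$$|\langle L\hat p,z\rangle|\le\tfrac12\langle Lz,z\rangle+\tfrac12\Delta,\qquad\|L\hat p\|^2\le\Delta.$$
Consequently,
$$\langle Nx,z\rangle\ge g(x)+\tfrac12\langle Lz,z\rangle-\Delta,\qquad\|Nx\|^2\le4g(x)+32\langle Lz,z\rangle+4\Delta,$$
and so
$$\|x-\tau Nx-\hat p\|^2\le\|x-\hat p\|^2+\tau(3\Delta-g(x)).$$

Whenever $\langle\nu_{k,j},x\rangle>3\delta_k$, we have $g(x)>4\Delta$, and the squared distance to $\hat p$ drops by at least $\tau\Delta$. Thus after finitely many steps, without increasing that distance, the orbit reaches a point $x$ with $\langle\nu_{k,j},x\rangle\le3\delta_k$.

Let $p'$ be the successor of $p$, and write $\hat p=p+r$ and $\hat p'=p'+r'$. Since $r$ is orthogonal to every $e_i$,
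$$\|x-p'-r\|^2=\|x-\hat p\|^2+2\delta_k\langle\nu_{k,j},x\rangle.$$
Therefore
$$\|x-\hat p'\|\le\big(\|x-\hat p\|^2+6\delta_k^2\big)^{1/2}+\|r-r'\|.$$
Along the $k$th arc the two coefficients of $p$ are monotone. By (2.10), the terms $\|r-r'\|$ on that arc have sum at most $w_k+w_{k+1}$.

Start at $x_0=\hat e_l$. By induction, the orbit comes within
$$\Big(6\sum_{i\ge l}2^i\delta_i^2\Big)^{1/2}+3\sum_{i\ge l}w_i$$
of every $e_k$ with $k\ge l$. For large $l$ this number is less than $1/4$. The orbit is then not relatively compact, so it does not converge in norm. □

**Remark 2.1.** The irrational numbers in $(0,1)$ can be the set of successful weights, whereas the rational numbers cannot. Since $I-A_1$ and $I-A_2$ are firmly nonexpansive on $H$, the examples can also be written with two resolvents and no forward steps.

## 3 Applications

We begin with common minimizers, the first application in [2].

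**Corollary 3.1.** *Let $g_1,\dots,g_K$ be proper lower semicontinuous convex functions on $H$ with a common minimizer. Consider*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_m\gamma_{n,m}(I+r_{n,m}\partial g_m)^{-1}x_n,$$
*where $\sum_m\gamma_{n,m}=1$, the numbers $\alpha_n,\gamma_{n,m}$ lie in a compact subset of $(0,1)$, and the $r_{n,m}$ lie in a compact subset of $(0,\infty)$. If one such choice of parameters gives norm convergence from every starting point, then every such choice does.*

*Proof.* Use Theorem 2.2 with $C=H$, $S=I$, $A_m=0$ and $M_m=\partial g_m$. The constants $\mu_m$ may be taken as large as needed. □

Next we turn to convex feasibility. Let $C_1,\dots,C_K$ be closed convex sets whose intersection $\mathcal F$ is nonempty. Translate so that $0\in\mathcal F$, and from now on put
$$f(x)=\max_md(x,C_m)^2.$$
Thus $\{f\le t\}$ is the intersection of the closed $\sqrt t$-neighborhoods of the sets. Consider
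$$x_{n+1}=x_n+\lambda_n\sum_m\gamma_{n,m}(P_{C_m}x_n-x_n),\qquad\gamma_{n,m}\ge0,\quad\sum_m\gamma_{n,m}=1.\tag{3.1}$$
A *regular method* assigns a sequence (3.1) to every $x_0\in H$, subject to the following restrictions, where $\varepsilon\in(0,1]$ and $N\in\mathbb N$ do not depend on $x_0$:

(R1) $\varepsilon\le\lambda_n\le2-\varepsilon$ for all $n$;

(R2) for every $j$, some set $C_m$ farthest from $x_{jN}$ has $\gamma_{n,m}\ge\varepsilon$ for some $n$ with $jN\le n<(j+1)N$.

Examples are cyclic projections in any order, quasi-periodic products, averaged projections with weights bounded away from zero, and remotest-set projections. Their relaxations satisfying (R1) are also regular.

**Theorem 3.2.** *Let $C_1,\dots,C_K$ be closed convex sets with $0\in\mathcal F=\bigcap_mC_m$.*

(a) *A regular method converges in norm from every starting point if and only if $f$ has no escape chain. In particular, if one regular method has this property, then all do.*

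(b) *For every $R>0$, the number*
$$\sup_{d(x_0,\mathcal F)\le R}\ \lim_{n\to\infty}d(x_n,\mathcal F)$$
*is the same for all regular methods.*

(c) *A sequence generated by a regular method converges in norm if and only if its Cesàro means do.*

*Proof.* Let $v=x-P_{C_m}x$. For every $y\in H$ we have $\langle v,y-P_{C_m}x\rangle\le\|v\|\,d(y,C_m)$. Hence, for $\lambda\in[\varepsilon,2-\varepsilon]$,
$$\begin{aligned}\|x-\lambda v-y\|^2&\le\|x-y\|^2-\lambda(2-\lambda)\|v\|^2+2\lambda\|v\|\,d(y,C_m)\\&\le\|x-y\|^2-\frac\varepsilon2\|v\|^2+\frac8\varepsilon f(y).\end{aligned}$$
Put $E_n=\sum_m\gamma_{n,m}d(x_n,C_m)^2$. By convexity,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\frac\varepsilon2E_n+\frac8\varepsilon f(y).\tag{3.2}$$
In particular, $d(x_n,\mathcal F)$ is nonincreasing, $\sum E_n<\infty$, and $\|x_{n+1}-x_n\|\le2\sqrt{E_n}\to0$.

By (R2) and the triangle inequality,
$$\sqrt{f(x_{jN})}\le\frac2{\sqrt\varepsilon}\sum_n\sqrt{E_n},\qquad\text{so}\qquad f(x_{jN})\le\frac{4N}\varepsilon\sum_nE_n,$$
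where both sums run over $jN\le n<(j+1)N$. Summing (3.2) over this range shows that $\{x_{jN}\}$ is adapted to $f$, with
$$\theta=1,\qquad a=\varepsilon^2/(8N),\qquad b=8N/\varepsilon.$$
Since $x_n-x_{N\lfloor n/N\rfloor}\to0$, assertions (a) and (c) follow from Theorem 2.1.

For (b), take a sequence of one method with $d(x_0,\mathcal F)\le R$ and $\lim d(x_n,\mathcal F)=d_*>0$. It does not converge in norm, since a norm limit would be a zero of $f$. Hence $y_k=x_{kN}$ is an escape chain with $d_*\le d(y_k,\mathcal F)\le R$.

Start a second method at $y_l$, and apply (2.3) to its $N$-step subsequence, with that method's constants. For large $l$ the indices $n_k$ tend to infinity, as shown in the proof of Theorem 2.1(b). The limiting distance from $\mathcal F$ is therefore at least
$$d_*-\Big(2\Lambda\sum_{i\ge l}s_i\Big)^{1/2}.$$
Let $l\to\infty$, and then exchange the two methods. □

The same criterion governs random orders, although they need not satisfy (R2).

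**Theorem 3.3.** *In the setting of Theorem 3.2, let $x_{n+1}=P_{C_{\xi_n}}x_n$, where the $\xi_n$ are independent and identically distributed and take each value in $\{1,\dots,K\}$ with positive probability. If $f$ has no escape chain, then $\{x_n\}$ converges in norm almost surely for every $x_0$. Otherwise, the infimum over $x_0$ of the probability of norm convergence is zero.*

*Proof.* Inequality (3.2) holds along every path, with $\varepsilon=1$. Thus (2.2) holds along every path with $\theta=1$ and $b=8$. Inequality (2.1) holds in conditional expectation given $\xi_0,\dots,\xi_{n-1}$, with $a=\frac12\min_m\mathbb P(\xi_0=m)$.

Taking $y=0$ shows that $\sum f(x_n)<\infty$ almost surely. The proof of Theorem 2.1(a) then applies to almost every path, which gives the first assertion.

Now let $\{y_k\}$ be an escape chain and let $x_0=y_l$. The indices $n_k$ in the proof of Theorem 2.1(b) are almost surely finite stopping times. Between $n_k$ and $n_{k+1}$, the bounded process $\|x_n-y_k\|^2$ is a supermartingale. By optional stopping, (2.3) holds in expectation:
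$$\mathbb E\|x_{n_k}-y_k\|^2\le2\Lambda\sum_{i\ge l}s_i.$$
Choose $k_j,k_j'\to\infty$ with $\|y_{k_j}-y_{k_j'}\|\to\omega>0$. On the event $\Omega_0$ of norm convergence,
$$\liminf_j\big(\|x_{n_{k_j}}-y_{k_j}\|+\|x_{n_{k_j'}}-y_{k_j'}\|\big)\ge\omega.$$
Fatou's lemma gives $\omega^2\,\mathbb P(\Omega_0)\le8\Lambda\sum_{i\ge l}s_i$, which tends to zero as $l\to\infty$. □

Finally, we show that the criterion can be checked directly in both directions. The next corollary contains the theorems of Halperin [10] and Sakai [11] on subspaces. Its proof uses the symmetry argument of Bruck [12] and a choice of indices like that of Jones [13].

**Corollary 3.4.** *Suppose that $0\in\mathcal F$ and that $-\lambda C_m\subset C_m$ for all $m$ and some $\lambda\in(0,1]$. Then every regular method converges in norm from every starting point. The method of Theorem 3.3 does so almost surely.*

*Proof.* We have $f(-\lambda x)\le f(x)$. Suppose that $\{y_k\}$ is an escape chain. There are arbitrarily large $n$ with $t_n\le t_i$ for all $i\le n$. For such $n$ and $i<n$, we get $-\lambda\langle y_i-y_{i+1},y_n\rangle\le s_i$. Hence, for $k\le n$,
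$$\|y_k-y_n\|^2=\|y_k\|^2-\|y_n\|^2-2\langle y_k-y_n,y_n\rangle\le\|y_k\|^2-\lim_i\|y_i\|^2+\frac2\lambda\sum_{i\ge k}s_i.$$
The right side tends to zero as $k\to\infty$. So $\{y_k\}$ is Cauchy, a contradiction. □

**Example 3.5.** The following sets are a discrete version of Hundal's [6]. List the points of Lemma 1.4 as $y_0,y_1,\dots$, and write $y_i-y_{i+1}=d_i\nu_i$ with $\|\nu_i\|=1$ and $d_i>0$. Then $d_i<1$ and $\sum d_i^2<\infty$. Let $e_0$ be a unit vector orthogonal to all the $y_i$, and put $h_i=d_0d_1\cdots d_i$. Let $C_1=e_0^\perp$, and let $C_2$ be the closed convex cone generated by the vectors $y_i+h_ie_0$.

By Lemma 1.4, the inequality
$$\langle\nu_i,z\rangle\le(d_i/h_i)\langle e_0,z\rangle$$
holds on each generator, and hence on $C_2$. Take $t_i=h_i^2\ge f(y_i)$. If $f(x)\le t_i$, then $z=P_{C_2}x$ satisfies $\langle e_0,z\rangle\le2h_i$. It follows that $\langle\nu_i,x\rangle\le h_i+2d_i\le3d_i$. Thus $s_i\le3d_i^2$, and $\{y_i\}$ is an escape chain.

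Every regular method therefore has a starting point from which neither its iterates nor their Cesàro means converge in norm. In particular, this gives a short proof of Theorem 1.2.

**Remark 3.1.** Some restriction on the order is necessary. Kopecká and Müller [20] constructed a product of projections onto three subspaces that does not converge in norm, although subspaces admit no escape chain. Our equivalences concern all starting points together, and do not say that two methods behave alike from one given point. We make no claim about Douglas–Rachford or inertial methods; for the former, see [21].
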